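\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{main}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmp}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Comm}{\operatorname{Comm}}
\newcommand{\Vect}{\operatorname{Vect}}

\begin{document}

\begin{frontmatter}

\title{Approximate versus exact control of ensembles of points\\ on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when ensembles of $N$ distinct points, driven by a common control, can be controlled approximately but not exactly. We answer this for smooth control-linear systems that are controllable for single points on a closed connected manifold $M$ of dimension at least two. If the gap occurs for one $N$, then it occurs for all $N\ge 2$, and this happens for exactly two classes of systems. A system of the first class preserves a Lie foliation with dense leaves and slides the points independently along the leaves. A system of the second class generates the action of $G$ on $M=G/\Gamma$, where $G$ is the connected isometry group of a real or complex hyperbolic space and $\Gamma$ is a maximal non-arithmetic cocompact lattice.

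In this setting, therefore, a finite-dimensional Lie algebra controls all finite ensembles approximately precisely in the second class, and there is no gap if $\pi_1(M)$ is finite. For both classes, and a compact metrizable set of parameters, we show that some ensemble has a $C^0$-dense attainable set if and only if the set of parameters is totally disconnected.
\end{abstract}

\end{frontmatter}

\section{Introduction and statement of the problem}

Let $M$ be a $C^\infty$ manifold of dimension $n$ and let $f_1,\dots,f_s$ be $C^\infty$ vector fields on it. They define the control-linear system
\begin{equation}\label{sys}
\dot x=\sum_{j=1}^s u_j(t)f_j(x),\qquad u(\cdot)\in L_\infty([0,T],\R^s),
\end{equation}
and generate a Lie algebra $\Lie\{f\}$. Following Agrachev and Sarychev \cite{AS20}, we call a continuous map from a compact set $\Theta$ to $M$ an \emph{ensemble of points}, and write $\mathcal E_\Theta(M)$ for the space of these maps. A control moves all the points of an ensemble by the same flow. Our main concern is with finite ensembles of pairwise distinct points, which form the manifold
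\[
M^{(N)}=\{(x_1,\dots,x_N)\in M^N \mid x_i\ne x_j \text{ for } i\neq j\}.
\]

\begin{defn}
System \eqref{sys} is \emph{exactly controllable} in $M^{(N)}$ if the attainable set from every $\bar x\in M^{(N)}$ equals $M^{(N)}$. It is \emph{approximately controllable} in $M^{(N)}$ if all these attainable sets are dense.
\end{defn}

The controls are unconstrained, so the value of $T>0$ plays no role. The following assumption is in force in all our statements.

\begin{asmp}\label{standing}
The manifold $M$ is closed and connected, $n\ge2$, and system \eqref{sys} is exactly controllable in $M^{(1)}=M$.
\end{asmp}

The last requirement holds, for instance, when $f_1,\dots,f_s$ are bracket generating on $M$.

It is proved in \cite{AS20} that exact controllability in $M^{(N)}$ is generic. It is also observed there, in Section 6, that it fails for large $N$ whenever $\dim\Lie\{f\}<\infty$. The approximate notion is reserved in \cite{AS20} for continual ensembles. However, a count of dimensions does not prevent attainable sets from being dense, and this suggests two questions.

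\begin{quote}
\emph{Can a finite-dimensional Lie algebra control all finite ensembles approximately? Which systems control finite ensembles approximately but not exactly?}
\end{quote}

Theorem \ref{gap} in Section \ref{s:gap} answers the second question. Theorem \ref{findim} in Section \ref{s:fin} answers the first: such systems exist, and all of them come from non-arithmetic hyperbolic lattices. Section \ref{s:cont} treats continual ensembles, and Section \ref{s:disc} comments on the assumptions. The proofs occupy Sections \ref{s:prel}--\ref{s:p3}.

Criteria for exact controllability of finite ensembles, also known as universal interpolation, can be found in \cite{AS20,AS22,CLT,CLLS}. The exact and approximate properties are distinguished in \cite{CLLS}, and conditions under which the second implies the first on $\R^n$ are given in \cite{ACZL}. The usual passage from one to the other, used for example in \cite{KPS}, requires checking the Lie rank condition on $M^{(N)}$. Without a rank condition, the two properties are known to coincide for finite-dimensional quantum systems \cite{BGRS} and for bilinear systems \cite{CS}. We impose no rank condition on $M^{(N)}$, no analyticity and no special form of the fields, and we find all the exceptions.

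The mechanism behind the hyperbolic examples is familiar in homogeneous dynamics. Its prototype is Ratner's theorem on self-joinings of horocycle flows \cite{Ra83}, and the controllability of these examples is a short deduction from her orbit closure theorem \cite{Ra91}. Our main contribution is the converse, which starts from arbitrary smooth vector fields. Its algebraic part borrows two ideas: chain conditions for transitive Lie algebras, as in Guillemin \cite{Gu}, and the study of a module through the elements acting on it locally finitely, as in Fernando \cite{Fe}.

\section{The gap between approximate and exact controllability}\label{s:gap}

A foliation $\F$ of codimension $q$ is a \emph{Lie foliation} (see \cite{Mol}) if $T\F=\ker\sigma$ for a $1$-form $\sigma$ with values in a $q$-dimensional real Lie algebra, such that
\begin{equation}\label{mc}
d\sigma(X,Y)+[\sigma(X),\sigma(Y)]=0 .
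\end{equation}
Linear foliations of tori are the simplest examples. For any foliation $\F$ of $M$, let $\F^{(N)}$ be the restriction of $\F\times\dots\times\F$ to $M^{(N)}$. Two ensembles lie on the same leaf of $\F^{(N)}$ when one is obtained from the other by sliding the points along their leaves without collisions.

\begin{defn}
System \eqref{sys} is of \emph{foliated type} if its flows preserve a Lie foliation $\F$ with $0<\dim\F<n$, all leaves of $\F$ are dense, and for every $N$ each $\bar x\in M^{(N)}$ can be steered exactly to every point of its leaf of $\F^{(N)}$.
\end{defn}

A lattice in a Lie group is \emph{maximal} if no larger discrete subgroup contains it. For arithmetic lattices we refer to \cite{Mar,Zi}; the facts we use are stated in Proposition \ref{lattices}.

\begin{defn}
System \eqref{sys} is of \emph{hyperbolic type} if, up to a diffeomorphism, $M=G/\Gamma$, where
\begin{enumerate}[(a)]
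\item $G$ is $\mathrm{SO}_0(m,1)$ or $\mathrm{PU}(m,1)$, with $m\geq 2$;
\item $\Gamma$ is a maximal non-arithmetic cocompact lattice in $G$;
\item the flows of $f_1,\dots,f_s$ are left translations by one-parameter subgroups which generate $G$.
\end{enumerate}
\end{defn}

\begin{main}[classification of the gap]\label{gap}
Under Assumption \ref{standing} the following properties of system \eqref{sys} are equivalent:
\begin{enumerate}[(i)]
\item for some $N$ it is approximately, but not exactly, controllable in $M^{(N)}$;
\item for every $N\ge2$ it is approximately, but not exactly, controllable in $M^{(N)}$;
\item it is of foliated type or of hyperbolic type.
\end{enumerate}
\end{main}

Both types occur. The hyperbolic one is discussed in the next section. In the foliated one the foliation can be prescribed.

\begin{prop}\label{realize}
Every Lie foliation $\F$ of $M$ with dense leaves and $0<\dim\F<n$ is the foliation of a system of foliated type which satisfies Assumption \ref{standing}.
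\end{prop}

Whether a gap is possible on a given manifold is thus a matter of topology.

\begin{cor}\label{topology}
Let Assumption \ref{standing} hold. If $\pi_1(M)$ is finite, or if $M$ is a surface other than the torus, then for each $N$ approximate controllability in $M^{(N)}$ implies exact controllability in $M^{(N)}$.
\end{cor}

\section{Systems with a finite-dimensional Lie algebra}\label{s:fin}

\begin{main}[approximate control by a finite-dimensional Lie algebra]\label{findim}
Let Assumption \ref{standing} hold and let $\dim\Lie\{f\}<\infty$. The following properties of system \eqref{sys} are equivalent:
\begin{enumerate}[(i)]
\item it is approximately controllable in $M^{(4)}$;
\item it is approximately controllable in $M^{(N)}$ for every $N$;
\item it is of hyperbolic type.
\end{enumerate}
\end{main}

The number $4$ cannot be lowered, since the M\"obius group of $S^n$ is transitive on triples of distinct points.

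Non-arithmetic cocompact lattices exist in $\mathrm{SO}_0(m,1)$ for every $m\ge2$ \cite{GPS} and in $\mathrm{PU}(2,1)$ \cite{Mos}. Each of them lies in a maximal one, namely its commensurator. A real simple Lie algebra has two generators \cite{Ku}, so two controls suffice in all these cases.

\subsection{An example: unicycles on a hyperbolic surface}\label{unicycle}

Let $\Sigma$ be a closed oriented hyperbolic surface with Fuchsian group $\Gamma\subset\mathrm{PSL}_2(\R)\cong \mathrm{SO}_0(2,1)$. A unicycle on $\Sigma$ is a point of the unit tangent bundle $M\cong\mathrm{PSL}_2(\R)/\Gamma$. It obeys
\[
\dot x=u_1f_1(x)+u_2f_2(x),
\]
where $f_1$ generates the geodesic flow and $f_2$ rotates the fibres. These fields are bracket generating, and $\dim\Lie\{f\}=3$.

The attainable set of $N$ unicycles receiving the same commands is thus three-dimensional, in a state space of dimension $3N$. By Theorem \ref{findim}, all these sets are nevertheless dense, for all $N$, exactly when $\Gamma$ is maximal and non-arithmetic. This is so for a generic surface of any genus at least $3$: a generic $\Gamma$ is then maximal \cite{Gr,Si}, and only countably many surfaces are arithmetic. It is never so in genus $2$, because of the hyperelliptic involution.

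\section{Approximate controllability for continual ensembles}\label{s:cont}

As in \cite{AS20}, the system is \emph{globally $C^0$-approximately controllable from} $\alpha\in\mathcal E_\Theta(M)$ if the attainable set from $\alpha$ is dense in $\mathcal E_\Theta(M)$ for the uniform metric.

\begin{main}\label{cont}
Let system \eqref{sys} satisfy Assumption \ref{standing} and be of foliated or hyperbolic type. Let $\Theta$ be compact and metrizable. If $\Theta$ is totally disconnected, then the system is globally $C^0$-approximately controllable from every ensemble in a residual subset of $\mathcal E_\Theta(M)$. Otherwise it is globally $C^0$-approximately controllable from no ensemble.
\end{main}

For a Cantor set $\Theta$ and a maximal non-arithmetic $\Gamma$, the unicycle system therefore has three-dimensional orbits which are dense in the infinite-dimensional manifold $\mathcal E_\Theta(M)$.

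\section{Discussion of the assumptions}\label{s:disc}

Controllability for single points cannot be dropped from Theorem \ref{gap}. Take any foliation with dense leaves and positive codimension, Lie or not. The leafwise fields $\varphi_aX_b$ of Section \ref{s:end} then form a system which is approximately, but not exactly, controllable in $M^{(2)}$. It is the ability to move across the leaves that forces equation \eqref{mc}.

Theorem \ref{gap} also restricts systems with a drift. Let $\dot x=f_0+\sum_j u_jf_j$ be real analytic and controllable on $M$. Suppose that, with free final time, it is approximately but not exactly controllable in $M^{(N)}$. The control-linear system with the fields $f_0,\dots,f_s$ is then approximately controllable in $M^{(N)}$. If it were exactly controllable, analyticity would give the rank condition on $M^{(N)}$. Krener's theorem would then make the original system exactly controllable \cite[Chapters 5 and 8]{ASa}. So $f_0,\dots,f_s$ define a system of foliated or hyperbolic type.

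\section{Orbits and invariant foliations}\label{s:prel}

From now on $G$ is the group generated by the flows $e^{tf_j}$, and $G_x$ is the stabilizer of $x$. For a system of hyperbolic type this agrees with the earlier notation. Let $\bar G$ be the closure of $G$ in the $C^\infty$ topology, and let $L\subset\Vect M$ be the closed linear span of the fields $g_*f_j$, $g\in G$.

The fields whose flows lie in $\bar G$ form a closed set, which is a linear space by the product formula $(e^{X/k}e^{Y/k})^k\to e^{X+Y}$. Hence $e^{tX}\in\bar G$ for all $X\in L$. The group $\bar G$ preserves $L$, and
\begin{equation}\label{der}
\tfrac{d}{dt}\,e^{tX}_*Y=-[X,e^{tX}_*Y].
\end{equation}
So $L$ is a Lie algebra containing $\Lie\{f\}$, and every closed $G$-invariant subspace of $L$ is an ideal. If $\Lie\{f\}$ is finite-dimensional, then $G$ is a connected Lie group acting faithfully on $M$ \cite{Pa}, and $L=\Lie\{f\}$.

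By the Orbit Theorem \cite[Chapter 5]{ASa}, the attainable sets in $M^{(N)}$ are the $G$-orbits. They are immersed submanifolds with tangent spaces
\[
L(\bar x)=\{(Y(x_1),\dots,Y(x_N))\mid Y\in L\}.
\]
We use the same notation for subspaces of $L$. Since $M^{(N)}$ is connected, exact controllability holds as soon as all orbits are open.

By Assumption \ref{standing}, for each $x$ some $n$ fields of the form $g_*f_j$ are independent at $x$. Composing their flows, we obtain a smooth family $k_y\in G$, defined for $y$ near $x$, with $k_x=\mathrm{Id}$ and $k_y(x)=y$. In particular, every $G$-invariant field of tangent subspaces is a smooth distribution of constant rank. Such a distribution is also $\bar G$-invariant.

\begin{lem}\label{stab}
Let the system be approximately controllable in $M^{(2)}$. Then $G_xy$ is dense in $M$ whenever $y\neq x$. Consequently all leaves of a $G$-invariant foliation of positive dimension are dense.
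\end{lem}

\begin{proof}
Given $z\ne x$, take $g_i\in G$ with $(g_ix,g_iy)\to(x,z)$. Then $h_i=k_{g_ix}^{-1}g_i$ lies in $G_x$ and $h_iy\to z$. The second claim holds because the leaf through $x$ is $G_x$-invariant.
\end{proof}

The next lemma is a version of a standard fact about transversally complete foliations \cite{Mol}.

\begin{lem}\label{lie}
Let $\F$ be a $G$-invariant foliation with dense leaves, of codimension $q$. Let $I\subset L$ be the ideal of the fields tangent to $\F$. A field of $L$ which is tangent to $\F$ at one point belongs to $I$. Moreover $I(x)=T_x\F$ for all $x$, and $\dim L/I=q$. Finally, $\F$ is a Lie foliation, defined by a form $\sigma$ such that $\sigma(Y)$ is constant for every $Y\in L$.
\end{lem}

\begin{proof}
The flow of $Y\in L$ preserves $\F$, so in a foliated chart the transverse components of $Y$ are constant on plaques. The set where $Y$ is tangent to $\F$ is therefore a closed union of leaves, and is empty or equal to $M$. Since $L(x)=T_xM$, it follows that $I(x)=T_x\F$ and that evaluation $L/I\to T_xM/T_x\F$ is bijective. Its inverse defines an $L/I$-valued form $\sigma$ with kernel $T\F$ and $\sigma(Y)\equiv Y \bmod I$. For $X,Y\in L$ we get $d\sigma(X,Y)=-\sigma([X,Y])=-[\sigma(X),\sigma(Y)]$, which is \eqref{mc}.
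\end{proof}

\begin{lem}\label{slide}
Let $\F$ be a foliation with dense leaves. Suppose that $L(\bar x)\supset T_{\bar x}\F^{(N)}$ for all $\bar x\in M^{(N)}$. Then every leaf of $\F^{(N)}$ lies in one $G$-orbit. With or without this supposition, the leaves of $\F^{(N)}$ are dense in $M^{(N)}$.
\end{lem}

\begin{proof}
The distribution $T\F^{(N)}$ restricts to an involutive distribution on each orbit. So the orbits cut a leaf of $\F^{(N)}$ into open pieces, and there is only one piece.

Let $F_x$ be the leaf of $\F$ through $x$. If $\dim\F\ge2$, the leaf through $\bar x$ consists of all tuples of distinct points $y_i\in F_{x_i}$, and is dense. If $\dim\F=1$, each $F_x$ is a line, and the only further constraint is that points on a common leaf keep their order. The limit set of a half-leaf is a nonempty closed union of leaves, hence is $M$. So we may place the points in prescribed open sets one after another, in the required order.
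\end{proof}

We shall also use the developing map. Let $\sigma$ be a pointwise surjective form satisfying \eqref{mc}, with values in the Lie algebra of a simply connected Lie group $K$. On the universal cover $\widetilde M$ there is a submersion
\begin{equation}\label{dev}
\Phi:\widetilde M\to K
\end{equation}
which pulls the left-invariant Maurer--Cartan form back to the lift of $\sigma$. It is unique up to left translations. Hence for each deck transformation $\gamma$ there is $\rho(\gamma)\in K$ with $\Phi\circ\gamma=\rho(\gamma)\Phi$.

\section{Proof of Theorem \ref{gap}: infinite-dimensional Lie algebras}\label{s:inf}

In this section the system is approximately controllable in $M^{(2)}$ and $\dim L=\infty$. Fix a $G$-invariant foliation $\F$ of the least possible positive dimension $p$. The foliation with the single leaf $M$ is allowed. By Lemma \ref{stab} the leaves are dense. The ideal $I$ of Lemma \ref{lie} thus spans $T\F$ and is infinite-dimensional.

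\begin{prop}\label{indep}
For every $N$ and every $\bar x\in M^{(N)}$ we have $I(\bar x)=T_{x_1}\F\times\dots\times T_{x_N}\F$.
\end{prop}

We attach an $I$-module to each point. A linear relation between the velocities at $x_1,\dots,x_N$ will link the module of $x_1$ to one other point $x_j$. The points that can be linked to $x_1$ turn out to form a nowhere dense set, and Lemma \ref{stab} then excludes them.

\subsection{The module of a point}

The algebraic dual $I^*$ is an $I$-module for the action $(X\phi)(Y)=-\phi([X,Y])$. Put $I_x=\{Y\in I\mid Y(x)=0\}$, and let $V_x\subset I^*$ be the annihilator of $I_x$. Thus $V_x\cong T^*_x\F$ consists of the linear functions of $Y(x)$. Define
\[
D^k_x=\operatorname{span}\{X_1\cdots X_r\,\xi\mid 0\le r\le k,\ X_i\in I,\ \xi\in V_x\},\qquad D_x=\bigcup_{k\geq 0}D_x^k .
\]
The elements of $D_x^k$ depend only on the $k$-jet of a field at $x$. So they are continuous, and $\dim D^k_x<\infty$. An element $g\in\bar G$ acts on $I$ by an automorphism, which carries $I_x,V_x,D_x$ to $I_{gx},V_{gx},D_{gx}$.

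If $X\in I_x$, then $XV_x\subset V_x$, since $I_x$ is a subalgebra. Commuting $X$ past $X_1,\dots,X_r$, we get
\begin{equation}\label{iso}
XD^k_x\subset D^k_x\qquad\text{for }X\in I_x .
\end{equation}
Every $X\in I$ induces an operator of degree one on $\operatorname{gr}D_x=\bigoplus_k D_x^k/D_x^{k-1}$. By \eqref{iso} it depends only on $X(x)$. These operators commute, because $[X,Y]D_x^k\subset D_x^{k+1}$. So $\operatorname{gr}D_x$ is a module over the polynomial ring $\operatorname{Sym}(T_x\F)$, generated by $V_x$.

Give the submodules of $D_x$ and their quotients the induced filtrations. By Hilbert's basis theorem, $\operatorname{gr}A$ is finitely generated for each such subquotient $A$. Also, ascending chains of submodules of $D_x$ stabilize, since nested submodules with the same graded module coincide.

We say that $X\in I$ is \emph{locally finite} on an $I$-module $A$ if every element of $A$ lies in a finite-dimensional $X$-invariant subspace. Let $Z(A)\subset I$ be the linear span of all such $X$. If $A'$ is a subquotient of $A$, then $Z(A)\subset Z(A')$.

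\begin{lem}\label{locfin}
Let $A$ be a subquotient of $D_x$. Every element of $I_x$ is locally finite on $A$. If $\dim A=\infty$, then $Z(A)\neq I$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{iso}. Let $X$ be locally finite on $A$, and let $a\in A$ represent a homogeneous element $\bar a\in\operatorname{gr}A$. If $X(x)^r\bar a\ne0$ for all $r$, then the elements $X^ra$ have distinct filtration degrees and are linearly independent, which is impossible. So a power of $X(x)$ annihilates the finitely generated module $\operatorname{gr}A$. If $Z(A)=I$, this applies to every vector in some basis of $T_x\F$. Then $\dim A=\dim\operatorname{gr}A<\infty$.
\end{proof}

\begin{lem}\label{finite}
For each $x$ there is a finite set $\Xi_x\subset V_x\setminus\{0\}$ with the following property: for every infinite-dimensional submodule $Q\subset D_x$, some $\xi\in\Xi_x$ vanishes on $Z(Q)$.
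\end{lem}

\begin{proof}
Put $P_0=0$. As long as $P_{i-1}\ne D_x$, choose a submodule $P_i\supsetneq P_{i-1}$ of $D_x$ for which $Z_i=Z(P_i/P_{i-1})$ has the least codimension in $I$. These codimensions do not exceed $p$, by Lemma \ref{locfin}. By this choice, $Z(A)=Z_i$ for every nonzero submodule $A$ of $P_i/P_{i-1}$. The chain reaches $D_x$ after finitely many steps. For each $i$ with $Z_i\ne I$, choose a nonzero functional vanishing on $Z_i$. It lies in $V_x$, because $Z_i\supset I_x$. Let $\Xi_x$ consist of these functionals.

If $\dim Q=\infty$, then $A=(Q\cap P_i)/(Q\cap P_{i-1})$ is infinite-dimensional for some $i$. It embeds in $P_i/P_{i-1}$, so $Z(Q)\subset Z(A)=Z_i$. Lemma \ref{locfin} gives $Z_i\neq I$.
\end{proof}

\subsection{Absence of finite-dimensional modules}

This is where we use the minimality of $p$.

\begin{lem}\label{nofin}
Every nonzero $\xi\in V_x$ generates an infinite-dimensional $I$-module.
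\end{lem}

\begin{proof}
Let $R_y\subset V_y\cong T_y^*\F$ be the subspace of the elements which generate finite-dimensional modules. Let $W_y\subset T_y\F$ be its annihilator. The distribution $W$ is $G$-invariant, hence smooth and $\bar G$-invariant. Suppose that $R_x\ne0$, so that $W$ has rank less than $p$.

The fields of $I$ tangent to $W$ form a closed $G$-invariant subspace $J$, hence an ideal of $L$. The distribution $y\mapsto J(y)$ is then $G$-invariant and involutive, and its rank is less than $p$. By the choice of $p$, we have $J=0$.

Let $E\subset D_x$ be the finite-dimensional module generated by $R_x$, with a basis $\phi_1,\dots,\phi_r$. Its annihilator $E^\perp\subset I$ is nonzero, because $\dim I=\infty$. For $X\in I$ and $Y\in E^\perp$ put $c_i(t)=\phi_i(e^{tX}_*Y)$. By \eqref{der},
\[
\dot c_i(t)=(X\phi_i)(e^{tX}_*Y),
\]
which is a linear combination of $c_1(t),\dots,c_r(t)$ with constant coefficients. Since all $c_i(0)$ vanish, so do all $c_i(t)$. Thus $E^\perp$ is invariant under every composition $h$ of flows of fields from $I$.

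For $Y\in E^\perp$ we get $(h_*Y)(x)\in W_x$, that is, $Y(h^{-1}x)\in W_{h^{-1}x}$. The points $h^{-1}x$ fill the leaf through $x$, which is dense. Hence $Y\in J$, and $0\ne E^\perp\subset J=0$, a contradiction.
\end{proof}

\begin{lem}\label{thin}
For every nonzero $\xi\in V_x$ the set $C_\xi=\{y\in M\mid \xi\in V_y\}$ is closed and nowhere dense.
\end{lem}

\begin{proof}
Near a given point $y$ choose $X_1,\dots,X_p\in I$ forming a frame of $T\F$. If $y\notin C_\xi$, take $Y\in I_y$ with $\xi(Y)\ne0$, and write $Y(z)=\sum_i a_i(z)X_i(z)$. For each fixed $z$ near $y$, the field $Y-\sum_i a_i(z)X_i$ lies in $I_z$. It is not annihilated by $\xi$, since the numbers $a_i(z)$ are small. So $C_\xi$ is closed.

Suppose that $C_\xi$ contains a nonempty open set $O$, on which we may assume that the $X_i$ form a frame. The space $E=\bigcap_{y\in O}V_y$ is finite-dimensional and contains $\xi$. For $\phi\in E$ there is a section $\eta$ of $T^*\F$ over $O$ such that
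\[
\eta_y(Y(y))=\phi(Y)\qquad\text{for all } Y\in I,\ y\in O.
\]
It is smooth, since the functions $\eta(X_i)$ are constant. Differentiating along $X\in I$, we find
\[
(X\phi)(Y)=-\eta_y([X,Y](y))=(\mathcal L_X\eta)_y(Y(y)),\qquad y\in O,
\]
where $\mathcal L_X$ is the Lie derivative along the leaves. So $X\phi\in E$. Thus $E$ is a submodule, contrary to Lemma \ref{nofin}.
\end{proof}

\subsection{Proof of Proposition \ref{indep}}

Consider the set
\[
B_x=\{y\in M\mid I_y\subset Z(Q)\text{ for some infinite-dimensional submodule }Q\subset D_x\}.
\]
It is $G_x$-invariant. By Lemma \ref{finite} it lies in the finite union $\bigcup_{\xi\in\Xi_x}C_\xi$, which is nowhere dense by Lemma \ref{thin}. Lemma \ref{stab} now gives
\begin{equation}\label{Bx}
B_x\subset\{x\}.
\end{equation}

Suppose that the proposition fails at $\bar x$. After renumbering the points, there is a relation $\xi_1+\dots+\xi_N=0$ in $I^*$ with $\xi_i\in V_{x_i}$ and $\xi_1\neq0$. Put
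\[
S_1=0,\qquad S_j=D_{x_2}+\dots+D_{x_j}\quad(j\geq2),\qquad Q_j=D_{x_1}\cap S_j .
\]
The module $Q_N$ contains $\xi_1$, so it is infinite-dimensional by Lemma \ref{nofin}. Let $j\ge2$ be the first index with $\dim Q_j=\infty$.

The module $Q_j/Q_{j-1}$ embeds in $S_j/S_{j-1}$, which is a quotient of $D_{x_j}$. By Lemma \ref{locfin}, every $X\in I_{x_j}$ is locally finite on $Q_j/Q_{j-1}$. Since $Q_{j-1}$ is finite-dimensional, $X$ is locally finite on $Q_j$ too. Hence $x_j\in B_{x_1}$, which contradicts \eqref{Bx}. \qed

\section{Proof of Theorem \ref{gap}: finite-dimensional Lie algebras}\label{s:lie}

\subsection{Results on lattices}

The commensurator $\Comm\Gamma$ of a lattice $\Gamma\subset G$ is the group of those $g\in G$ for which $\Gamma\cap g\Gamma g^{-1}$ has finite index in $\Gamma$. The intersection is then a lattice, so it has finite index in $g\Gamma g^{-1}$ as well. We use the following known theorems.

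\begin{prop}\label{lattices}
Let $\Gamma$ be a cocompact lattice in a connected Lie group $G$.
\begin{enumerate}[(a)]
\item \textup{(Auslander; \cite[Theorem 8.24]{Rag})} If $A$ is a closed connected solvable normal subgroup, then the closure of the image of $\Gamma$ in $G/A$ has solvable identity component.
\item \textup{(Mostow; \cite[Theorem 3.3]{Rag})} If $G$ is solvable with nilradical $U$, then $U/(U\cap\Gamma)$ is compact.
\item \textup{(Borel, Margulis; \cite[Chapter IX]{Mar}, \cite[Section 6.2]{Zi})} Let $G$ be semisimple, with trivial centre and no compact factors, and let $\Gamma$ be irreducible. If $\Gamma$ is arithmetic, then $\Comm\Gamma$ is dense in $G$. Otherwise $\Gamma$ has finite index in $\Comm\Gamma$.
\item \textup{(Margulis, Corlette, Gromov--Schoen; \cite{Mar,Co,GS})} In the setting of (c), if $\Gamma$ is not arithmetic, then $G$ is isomorphic to $\mathrm{SO}_0(m,1)$ or $\mathrm{PU}(m,1)$ for some $m\ge2$.
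\item \textup{(Ratner; \cite{Ra91})} If a subgroup $U\subset G$ is generated by $\Ad$-unipotent one-parameter subgroups, then the closure of each $U$-orbit in $G/\Gamma$ is an orbit of a closed connected subgroup containing $U$.
\end{enumerate}
\end{prop}

We also use the fact that, for an algebraic action of a real algebraic group, the orbits of its identity component are locally closed \cite[Section 3.1]{Zi}.

\subsection{Necessity of the hyperbolic type}

\begin{prop}\label{necess}
Let $\dim L<\infty$, and let the system be approximately controllable in $M^{(N)}$ for some $N\geq2$. Then it is exactly controllable in $M^{(N)}$ or it is of hyperbolic type.
\end{prop}

\begin{proof}
Write $M=G/H$ with $H=G_x$, and let $\g\supset\mathfrak h$ be the Lie algebras. Projecting to two points, we see that Lemma \ref{stab} applies: $Hy$ is dense for every $y\ne x$. This has three consequences.

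\begin{enumerate}[(1)]
\item \emph{$H$ is a maximal closed subgroup.} If $H'\supsetneq H$ is closed, then $H'x$ is closed and dense, so $H'=G$.
\item \emph{$AH$ is dense in $G$ for every nontrivial normal subgroup $A$.} Indeed $A\not\subset H$, since the action is faithful, and (1) applies.
\item \emph{If $H\cap gHg^{-1}$ has finite index in $H$, then $g\in H$.} Indeed, the $H$-orbit of $gx$ is then finite, so $gx=x$.
\end{enumerate}

By (3) the centre of $G$ lies in $H$, and so is trivial. Thus $\Ad$ is injective. If $\mathfrak a$ is an abelian ideal of $\g$, then $\ad X\,\ad Y=0$ for $X,Y\in\mathfrak a$. So $\Ad$ maps $A=\exp\mathfrak a$ onto the algebraic group $1+\ad\mathfrak a$. In particular $A$ is closed and is isomorphic to the vector space $\mathfrak a$.

\medskip
\emph{Case 1: $\mathfrak h\ne0$.} Since the action is faithful, $\mathfrak h$ is not an ideal. By (1) its normalizer is $H$. The map $gx\mapsto\Ad(g)\mathfrak h$ is therefore an equivariant topological embedding of the compact manifold $M$ into a Grassmannian of $\g$.

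Suppose that $\g$ has an abelian ideal $\mathfrak a\neq0$. The $A$-orbits in $M$ are dense by (2), and they are locally closed. Hence they are open, and $A$ is transitive. A faithful transitive action of an abelian group is free. So $M$ is homeomorphic to $\mathfrak a$, which contradicts compactness.

Thus $\g$ is semisimple, and $\Ad G$ is the identity component of the algebraic group $\operatorname{Aut}\g$. Its orbits in $M^{(N)}$ are locally closed. Being dense, they are open, and the system is exactly controllable in $M^{(N)}$.

\medskip
\emph{Case 2: $\mathfrak h=0$.} Now $\Gamma=H$ is a cocompact lattice. It is infinite, since it has dense orbits in $M$.

Suppose again that there is an abelian ideal $\mathfrak a\ne0$. By (2) and Proposition \ref{lattices}(a), the group $G/A$ is solvable, and hence so is $G$. The orbit $Ux$ of the nilradical is compact by Proposition \ref{lattices}(b), and dense by (2). So $\dim U=n=\dim G$. Then $G$ is nilpotent and has a nontrivial centre, a contradiction.

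Thus $G$ is semisimple with trivial centre. A nontrivial compact factor would have a compact dense orbit, and the same count of dimensions would make it equal to $G$. This is impossible, because $\Gamma$ is infinite. By (2) the lattice is irreducible, and by (3) we have $\Comm\Gamma=\Gamma$. Parts (c) and (d) of Proposition \ref{lattices} show that $\Gamma$ is non-arithmetic and that $G$ is $\mathrm{SO}_0(m,1)$ or $\mathrm{PU}(m,1)$. By (1), $\Gamma$ is maximal.
\end{proof}

\subsection{Sufficiency of the hyperbolic type}

\begin{prop}\label{suff}
A system of hyperbolic type is approximately controllable in $M^{(N)}$ for every $N$.
\end{prop}

\begin{proof}
By Proposition \ref{lattices}(c) the group $\Comm\Gamma$ is discrete, so it equals $\Gamma$ by maximality. Let $N\geq 2$ and $\bar x\in M^{(N)}$. The noncompact simple group $G$ is generated by unipotent one-parameter subgroups. Apply Proposition \ref{lattices}(e) to the diagonal copy of $G$ in $G^N$. The closure of $G\bar x$ in $M^N=G^N/\Gamma^N$ is a compact orbit $S\bar x$, where $S\subset G^N$ is connected and contains the diagonal. We show that its Lie algebra $\mathfrak s$ is $\g^N$.

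For $i\ne j$, let $\mathfrak s_{ij}\subset\g\oplus\g$ be the projection of $\mathfrak s$ to the factors $i,j$. It contains the diagonal, so its intersection with $\g\oplus0$ is an ideal of $\g$. Hence $\mathfrak s_{ij}$ is the diagonal or the whole of $\g\oplus\g$.

In the first case the $G$-orbit of $(x_i,x_j)$ is a projection of $S\bar x$, and is compact. Translating, we may assume that $(x_i,x_j)=(\Gamma,g\Gamma)$. The slice of this orbit over $x_i$ is the countable compact set $\Gamma x_j$. By Baire's theorem it has an isolated point. Since $\Gamma$ is transitive on it, all its points are isolated, and it is finite. Then $g\in\Comm\Gamma=\Gamma$ and $x_i=x_j$, which is excluded.

So for each $j\ne i$ the algebra $\mathfrak s$ has elements with zero $j$-th component and arbitrary $i$-th component. Take one such element for each $j\neq i$ and form their iterated bracket. It has only an $i$-th component. Since $[\g,\g]=\g$, these brackets span the $i$-th factor. Hence $\mathfrak s=\g^N$ and $S\bar x=M^N$.
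\end{proof}

\section{End of the proofs for finite ensembles}\label{s:end}

\begin{proof}[Proof of Theorem \ref{gap}]
Assume (i). Then $N\ge2$, and the system is approximately controllable in $M^{(2)}$. If $\dim L<\infty$, it is of hyperbolic type by Proposition \ref{necess}. If $\dim L=\infty$, take the foliation $\F$ of Section \ref{s:inf}. Were $p=n$, Proposition \ref{indep} would make all orbits in $M^{(N)}$ open, contrary to (i). So $0<p<n$. By Proposition \ref{indep} and Lemmas \ref{lie} and \ref{slide}, the system is of foliated type. This proves (iii).

Assume (iii), and let $N\geq2$. Approximate controllability in $M^{(N)}$ follows from Lemma \ref{slide} or from Proposition \ref{suff}. Exact controllability fails for the foliated type, since points on a common leaf stay on a common leaf. It fails for the hyperbolic type, since the orbits have dimension $n$. This proves (ii), which implies (i).
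\end{proof}

\begin{proof}[Proof of Theorem \ref{findim}]
By Tits' classification, no connected Lie group acting on a closed manifold $M$ is transitive on $M^{(4)}$; see \cite[Corollary 3.4]{Kr}. So (i) implies (iii) by Proposition \ref{necess}. Proposition \ref{suff} shows that (iii) implies (ii), which contains (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{realize}]
Let $\sigma$ define $\F$. Choose fields $Y_1,\dots,Y_q$ for which the $\sigma(Y_i)$ are constant and form a basis of the Lie algebra. By \eqref{mc}, $\sigma([Y_i,X])=0$ for every $X$ tangent to $\F$, so the flows of the $Y_i$ preserve $\F$. Choose finitely many sections $X_b$ spanning $T\F$. Choose also finitely many smooth functions $\varphi_a$ which separate points and include the constant $1$. The system formed by all the $Y_i$ and $\varphi_aX_b$ preserves $\F$. Its fields span $TM$, so it satisfies Assumption \ref{standing}.

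For $x\neq y$, some linear combination of the $\varphi_a$ equals $1$ at $x$ and $0$ at $y$. So the fields $\varphi_aX_b$ span $T_x\F\times T_y\F$. By Lemma \ref{slide} the system is approximately controllable in $M^{(2)}$. It is not exactly controllable there, since it preserves $\F$. Lemma \ref{lie} now gives
\begin{equation}\label{recover}
T_x\F=\{Y(x)\mid Y\in L,\ Y(y)=0\},\qquad x\neq y.
\end{equation}
For a system of hyperbolic type the right-hand side is zero. By the proof of Theorem \ref{gap}, our system is therefore of foliated type, with the foliation of Section \ref{s:inf}. That foliation also satisfies \eqref{recover}, by Lemma \ref{lie} and Proposition \ref{indep}. So it equals $\F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{topology}]
By Theorem \ref{gap} it suffices to exclude both types. For the hyperbolic type, $n\ge3$ and $G\to M$ is a connected covering with infinitely many sheets.

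Consider the foliated type. If $\pi_1(M)$ is finite, the fibres of the map \eqref{dev} are compact. Each leaf lies in the projection of a fibre, a compact set of measure zero, and cannot be dense. If $n=2$, then $\sigma$ is a nowhere vanishing closed real $1$-form, so $M$ is a torus or a Klein bottle. On the Klein bottle the periods of $\sigma$ form a cyclic group, and the leaves are compact.
\end{proof}

\section{Proof of Theorem \ref{cont}}\label{s:p3}

The flows of \eqref{sys} belong to $\bar G$. So the attainable set from $\alpha$ and the orbit $G\alpha$ have the same closure in $\mathcal E_\Theta(M)$, which is a complete separable metric space.

Let $\Theta$ be totally disconnected, and let $O,O'\subset\mathcal E_\Theta(M)$ be nonempty open sets. Take a sufficiently fine partition of $\Theta$ into $N$ nonempty clopen sets. Each of $O,O'$ then contains a map which is constant on these sets and takes $N$ distinct values. By Theorem \ref{gap}, $gO$ meets $O'$ for some $g\in G$. Hence $GO$ is open and dense. Intersecting these sets over all $O$ in a countable base, we obtain a residual set of ensembles with dense orbits.

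Now let $\Theta$ have a connected component $C$ containing two points $a\ne b$. Suppose that some orbit $G\alpha$ is dense. For both types there is a pointwise surjective form $\sigma$, with values in a nonzero Lie algebra $\mathfrak k$, which satisfies \eqref{mc} and is constant on each $f_j$. For the foliated type it is given by Lemma \ref{lie}. For the hyperbolic type it is the inverse of the evaluation $L\to T_xM$.

Let $\Phi:\widetilde M\to K$ be the developing map \eqref{dev}. It sends the lift of $f_j$ to a left-invariant field. So every $g\in G$ has a lift $\tilde g$ such that
\begin{equation}\label{right}
\Phi(\tilde gz)=\Phi(z)\,\kappa\qquad\text{for all }z\in\widetilde M,
\end{equation}
with some constant $\kappa\in K$.

Fix an open coordinate ball $B\subset M$ and a sheet $\tilde B\subset\widetilde M$ over it. Let $O$ be the open set of the ensembles $\beta$ with $\beta(C)\subset B$. For $\beta\in O$ let $\tilde\beta:C\to\tilde B$ be the lift, and put
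\[
\delta(\beta)=\Phi(\tilde\beta(a))\,\Phi(\tilde\beta(b))^{-1}\in K .
\]
The map $\delta$ is continuous. Its image contains a neighbourhood of the identity, because $\Phi$ is open and, by Urysohn's lemma, $\beta(a)$ and $\beta(b)$ can be any points of $B$.

Suppose that $\beta$ and $g\beta$ both lie in $O$. Then $\tilde g\tilde\beta$ and $\widetilde{g\beta}$ are lifts of the same map on the connected set $C$, so they differ by a deck transformation $\gamma$. By \eqref{right},
\[
\delta(g\beta)=\rho(\gamma)\,\delta(\beta)\,\rho(\gamma)^{-1}.
\]
Since $G\alpha\cap O$ is dense in $O$, the closure of one conjugacy class contains a neighbourhood of the identity of $K$. Every continuous conjugation-invariant function on $K$ is thus constant near the identity.

Applying this to the characteristic polynomial of $\Ad$, we see that $\ad X$ is nilpotent for all $X\in\mathfrak k$. By Engel's theorem $\mathfrak k$ is nilpotent, so $[\mathfrak k,\mathfrak k]\neq\mathfrak k$. The simply connected group $K$ then has a nontrivial continuous homomorphism to $\R$. This function is conjugation-invariant and is not constant near the identity, a contradiction. \qed

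\end{document}
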